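\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}

\title{On the Memory Needed to Learn Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are often trained with far more parameters than the target
function requires. Is this necessary? We prove that it is, unless the data are
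read many times. The proof uses no complexity assumption and places no
restriction on the update rule. For the standard activation functions and every
isotropic logconcave distribution on $\R^n$, we construct one-hidden-layer
networks with $m$ units that have the following property. An algorithm that
keeps $S$ bits of state and makes $q$ passes over $T$ examples, with noiseless
finite-precision labels, does no better than predicting zero unless
$qS\ge n^2m/\polylog T$. The target has only about $nm$ parameters. For
polylogarithmically many passes the bound is tight up to logarithms, because it
is the cost of storing a full training set. It applies to stochastic gradient
descent as actually run, with any architecture, loss, initialization and batch
size. The same method gives $qS=\Omega(n^2/(\eps^2\log^4T))$ for learning parity
from equations of bias $\eps$. Up to the logarithms, this is the memory bound
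conjectured by Garg, Kothari, Liu and Raz, and it remains nontrivial for
polynomially many passes.
\end{abstract}

\section{Introduction}

A network with one hidden layer of $m$ units on $\R^n$ has about $nm$
parameters, and about $nm$ examples suffice to learn it if computation is free.
The networks trained in practice tend to be much larger than their targets
require. The usual explanations concern the loss surface seen by a particular
optimizer. We look for a reason that applies to every method of the following
form.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
Keep a state $W$, consisting of the weights and any optimizer variables.
In each epoch, and for each example in turn:
\begin{enumerate}
\item Read the example $(x,y)$.
\item Replace $W$ by a function of $W$ and $(x,y)$.
\end{enumerate}}}
\end{center}

Song, Vempala, Wilmes and Xie~\cite{SVWX} asked whether gradient training can
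learn one-hidden-layer networks with smooth activations and benign inputs. They
showed that networks computing a wave in a hidden direction are hard for a class
of statistical query (SQ) algorithms, over every i.i.d.\ logconcave input
distribution. An SQ bound does not settle the question for stochastic gradient
descent (SGD), however. The errors of an SQ oracle are adversarial, while those
of a minibatch carry information about individual examples. In fact, small-batch
SGD on a large enough, suitably initialized network can simulate any
polynomial-time learner~\cite{AS,AKMSS}. Short of a breakthrough in complexity
theory, a lower bound for all methods in the box must depend on the size of $W$.

We determine that size up to logarithmic factors. With few epochs, the state
must be about $n$ times larger than the target network. This is as large as an
entire training set.

The proof has two parts. First, we show that an algorithm with limited memory
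can use only low-degree statistics of its input, even over many passes. Second,
we build a network from many waves, arranged so that each is masked by others.

\subsection{Streaming algorithms}

A \textbf{$(q,S)$-algorithm} makes $q\ge1$ passes over a sequence of examples, in
the same order each time. Its state is a string of $S\ge1$ bits. It also has a
random \emph{seed} of unlimited length, which is independent of the data and
does not count as memory. The next state is an arbitrary measurable function of
the current state, the current example, the pass number, the position and the
seed. The output is an arbitrary measurable function of the final state and the
seed. Running time is unrestricted, and the current example can be processed
with infinite precision.

Consider training a model with $P$ parameters in $b$-bit arithmetic. A minibatch
gradient can be accumulated one example at a time. The initialization, dropout
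masks and injected noise can be placed in the seed. Thus SGD, momentum, Adam and
full-batch gradient descent are all $(q,O(Pb))$-algorithms, where $q$ is the
number of epochs. Training on fresh examples at every step is the case $q=1$.

Throughout, $T=2^\ell$ is a sufficiently large power of two that bounds the
number of examples.

\subsection{Main result}

A network with $m$ units and activation $\sigma$ is a function
$c_0+\sum_{i\le m}c_i\,\sigma(\ip{w_i}{x}+b_i)$. We call a Lipschitz activation
\textbf{admissible} if some network on $\R$ with this activation computes a
nonzero function $\psi$ such that $\psi$ and $\psi'$ decay exponentially at
$\pm\infty$. The sigmoid, tanh, ReLU, leaky ReLU, softplus, ELU, GELU and SiLU
are admissible (Section~\ref{sec:act}).

A distribution $D$ on $\R^n$ is \textbf{$L$-spread}, for $L\ge1$, if it has a
density bounded by $L^n$ and
\[
\Pr_{x\sim D}\big(\|x\|>Lt\sqrt n\big)\le e^{1-t}\qquad\text{for all }t\ge1 .
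\]
Products of centered, unit-variance logconcave distributions are
$1$-spread~\cite{LV}. Every isotropic logconcave distribution is $L$-spread for
an absolute constant $L$: the tail bound is in~\cite{LV}, and the density bound
is the slicing theorem~\cite{KL}. Any distribution on $[-1,1]^n$ becomes
$O(1)$-spread after adding Gaussian noise of constant variance.

We write $\|g\|_D^2=\E_{x\sim D}\,g(x)^2$. An \emph{example} of $f$ is a pair
$(x,\lfloor Tf(x)\rfloor/T)$ with $x\sim D$. Labels are therefore noiseless and
have $\ell$ bits after the binary point.

\begin{theorem}\label{thm:main}
Fix an admissible activation $\sigma$ and $L\ge1$. Let $T=2^\ell$ be sufficiently
large, let $n\ge\ell^4$, and let $\ell^8\le m\le T$. There is an explicit random
network $f:\R^n\to\R$ with at most $m$ units, whose hidden weight vectors have
norm $O(\ell^{3/2})$, such that the following holds for every $L$-spread
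distribution $D$. We have $1\le\E\|f\|_D^2\le2$. If
\[
qS\le \frac{n^2m}{\ell^{11}},
\]
then the hypothesis $h$ output by any $(q,S)$-algorithm from fewer than $T$
independent examples of $f$ satisfies
\[
\E\|h-f\|_D^2\ \ge\ \E\|f\|_D^2-\frac1T .
\]
\end{theorem}

The algorithm may know $D$, and $h$ may be any function. Taking
$\ell=\lceil\log^2n\rceil$ gives one family that is hard for all polynomial
sample sizes. So a model with $P$ parameters of polylogarithmic precision,
trained for $q$ epochs on polynomially many examples, makes no progress unless
\[
qP\ \ge\ \frac{n}{\polylog n}\cdot nm .
\]
In one epoch, a one-hidden-layer student needs width $\widetilde\Omega(nm)$ to
learn a teacher of width $m$. A student of the teacher's size needs
$\widetilde\Omega(n)$ epochs. Larger $\ell$ gives stronger sample bounds: for
fixed $\delta\in(0,1)$ and polynomial $m\ge n^\delta$, an algorithm with
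$qS\le n^{2-\delta}m$ needs $2^{\Omega(n^{\delta/11})}$ examples.

The dependence on both $n$ and $m$ is optimal. Let $[f]$ denote $f$ clipped to
$[-\ell,\ell]$.

\begin{prop}\label{prop:upper}
In the setting of Theorem~\ref{thm:main}, fix $\delta>0$ and suppose
$T\ge(nm)^2$. There is a $(1,O(n^2m\ell^6))$-algorithm that uses fewer than $T$
examples and achieves $\E\|h-[f]\|_D^2\le\delta$ for every network $f$ with $m$
units and parameters in $[-T,T]$. The network of Theorem~\ref{thm:main} has
parameters in this range and satisfies $\E\|f-[f]\|_D^2\le1/T$.
\end{prop}

Our method also gives a new bound for learning parity with noise. Here the
secret $s\in\F_2^n$ is uniform. An example is $(x,y)$, where $x\in\F_2^n$ is
uniform and the sign $y$ equals $(-1)^{\ip sx}$ with probability $(1+\eps)/2$.

\begin{theorem}\label{thm:lpn}
Let $C_0=10^9$ and $0<\eps\le1/2$, and suppose that
\begin{equation}\label{eq:regime}
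n\ge C_0\ell^3,\qquad qS\le\frac{n^2}{C_0\,\eps^2\ell^4}.
\end{equation}
Then a $(q,S)$-algorithm given $T$ examples finds $s$ with probability at most
$2T^{-20}$.
\end{theorem}

\begin{remark}
The proofs use the fixed order of the passes, so they do not cover reshuffling
between epochs. Theorem~\ref{thm:main} uses the finite precision of the labels.
We do not know whether the dependence on $q$ is optimal when $q$ is large, and
we have not optimized the powers of $\ell$.
\end{remark}

\subsection{Related Work}

The use of waves as hard targets under logconcave inputs, and their construction
from translates of a bump, come from~\cite{SVWX}. Shamir~\cite{Shamir}
independently studied periodic targets. Later work gave lower bounds for
correlational queries~\cite{VW,GGJKK,DKKZ}, and for general queries with two
hidden layers~\cite{CGKM}. Under lattice assumptions, waves with noisy labels are
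hard for all efficient algorithms~\cite{BRST,SZB,LZZ}. Barzilai and
Shamir~\cite{BS} discuss the gap between SQ algorithms and SGD, and analyze
unmodified SGD directly on multi-index targets. Theorem~\ref{thm:main} is
unconditional and allows every update rule, at the price of bounding the model
size.

Steinhardt, Valiant and Wager~\cite{SVW} conjectured, and Raz~\cite{Raz} proved,
that learning parity in one pass needs $\Omega(n^2)$ bits or exponentially many
examples. Garg, Raz and Tal~\cite{GRT18} extended this to problems with an
extractor property. Continuous problems are treated in~\cite{SSV} and, recently,
in~\cite{MS}. For noisy parity, Garg, Kothari, Liu and Raz~\cite{GKLR} proved a
one-pass bound of $\Omega(n^2/\eps)$ and conjectured $\Omega(n^2/\eps^2)$.
Theorem~\ref{thm:lpn} gives the conjectured bound up to a factor $\log^4T$, for
$\log T=O(n^{1/3})$. It does not reach the $2^{\Omega(n)}$ examples of their
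conjecture. The exponent of $\eps$ is essential for networks: one unit among $m$
has bias about $m^{-1/2}$, so a bound linear in $1/\eps$ would give only
$n^2\sqrt m$.

Less is known for several passes. Garg, Raz and Tal~\cite{GRT19} handled two.
Lyu, Tal, Wu and Yang~\cite{LTWY} obtained tight bounds for parity with a
constant number of passes, and nontrivial bounds with $o(\log\log n)$ passes.
These results need no noise. Arguments from communication
complexity~\cite{DS,DH} allow many passes, but they bound the product of passes,
memory and sample size. We know of no earlier bound of the present kind, with
superlinear memory and superpolynomially many examples, that allows polynomially
many passes.

We borrow several ideas. The low-degree part of a likelihood ratio is a standard
tool for predicting hardness~\cite{KWB}. Controlling the high Fourier levels of
a branching program through its low levels is a theme of work on
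pseudorandomness~\cite{RSV,CHRT,FK}, and so is recursion over dyadic
intervals~\cite{INW}. The fact that a random example rarely hits a large Fourier
coefficient is central to~\cite{Raz,GRT18}.

\subsection{Proof ideas}

Suppose each example has density $1+X(z,s)$ relative to a distribution that does
not depend on the secret $s$, and $|X|\le\eps$. The likelihood ratio of the
stream is $\prod_t(1+X(z_t,s))$. Expand it by degree and condition on a summary
of $B$ bits. One might expect the summary to be worth about $K=B/n$ stored
examples, for which the degree-$j$ term has size about $(\eps^2K/j)^{j/2}$. We
prove a bound of this strength for every summary, up to degree $n/\polylog T$.
The main step shows that the sets of examples on which the summary has
noticeable information lie in, or near, a subspace of dimension $O(K)$. Such a
subspace contains few sparse vectors.

No such bound holds at high degree for an arbitrary summary, since the summary
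could be the secret itself. Here we use the streaming structure. For a dyadic
interval of the stream, record the states at its two ends in every pass. This is
a summary of $2qS$ bits. Given their summaries, the two halves of an interval are
independent, so their likelihood ratios multiply. If each is close to its
degree-$J$ truncation, the product is close to an expression of degree $2J$. The
terms of degree above $J$ are small by the low-degree bound and can be dropped.
Induction then shows that the whole computation has low degree. The number of
passes enters only through the length of the summaries.

This handles one wave observed in noise. To remove the noise, we use $O(\ell)$
groups of $k$ waves, halving the amplitude from each group to the next. True
noise placed below the last group is invisible at the precision of the labels.
In its presence each wave of the last group has bias about $k^{-1/2}$, and so is
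indistinguishable from noise. That group then serves as noise for the group
above it, and so on.

\section{The complexity of learning from a stream}

A \textbf{planted problem} consists of a distribution $Q$ on examples, a random
secret $s$, and a function $X(z,s)\in[-1,1]$ with $\E_{z\sim Q}X(z,s)=0$ for all
$s$. In the \emph{null} stream, $z_1,\dots,z_T$ are i.i.d.\ from $Q$ and
independent of $s$. In the \emph{planted} stream they are i.i.d.\ given $s$, with
density $1+X(\cdot,s)$ relative to $Q$. When we discuss a planted problem,
expectations and norms refer to the null stream and the random secret unless
stated otherwise. For $I\subseteq\{1,\dots,T\}$ put
\[
e_j^I=\sum_{A\subseteq I,\ |A|=j}\ \prod_{t\in A}X(z_t,s),
\]
and write $e_j$ when $I$ is the whole stream.

\begin{definition}
Let $a\ge2$ be an integer, and set $p=40\ell$ and $J=40\ell a$. A planted problem
has \textbf{level decay $(B,a)$} if
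\[
\big\|\,\E[e_j^I\mid\tau,s]\,\big\|_p\le2^{a-j}
\]
for every $I$, every $1\le j\le J$, and every function $\tau$ of
$z=(z_1,\dots,z_T)$ that takes at most $2^B$ values.
\end{definition}

The definition does not refer to streaming. The next theorem turns it into a
statement about streaming algorithms.

\begin{theorem}\label{thm:transfer}
Suppose a planted problem has level decay $(2qS,a)$. Let $v$ be the final state
of a $(q,S)$-algorithm with a fixed seed. For every function $\Phi(v,s)\in[0,1]$,
\[
\Big|\,\E_{\mathrm{planted}}\Phi(v,s)-\E\Big[\Phi(v,s)\sum_{j=0}^Je_j\Big]\Big|
\le T^{-20}.
\]
\end{theorem}

We prove this in Section~\ref{sec:transfer}. Its consequences extend to random
seeds by averaging. We will verify level decay with the following lemma.

\begin{lemma}\label{lem:dual}
Let $G(z,s)$ be real with $|G|\le M$, and let $g(\tau,s)=\E[G\mid\tau,s]$.
Suppose $G=G_{\mathrm{heavy}}+G_{\mathrm{light}}$, and that with probability at
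least $1-M^{-p}$ over $z$,
\[
\big|\E_s\big[g(\tau(z),s)^{p-1}G_{\mathrm{light}}(z,s)\big]\big|\le1,
\qquad
\E_s|G_{\mathrm{heavy}}(z,s)|^p\le W^p .
\]
Then $\|g\|_p\le W+2$.
\end{lemma}

\begin{proof}
Since $p$ is even, $\|g\|_p^p=\E[g^{p-1}G]$. The exceptional $z$ contribute at
most $1$. On the other $z$, the light part contributes at most $1$, and the heavy
part at most $\|g\|_p^{p-1}W$ by H\"older's inequality. If $\|g\|_p\ge1$, divide
by $\|g\|_p^{p-1}$. Otherwise there is nothing to prove.
\end{proof}

We also use Bonami's inequality~\cite[Theorem 9.21]{OD}: a real multilinear
polynomial $F$ of degree $j$ in independent uniform signs has
$\|F\|_p\le p^{j/2}\|F\|_2$.

In both applications we assume~\eqref{eq:regime} and take $B=2qS$ and
$a=\lfloor n/(8000\ell^3)\rfloor$. Then
\begin{equation}\label{eq:params}
5pJ\ell\le n,\qquad a\ge5+3600\,\ell\eps^2B/n .
\end{equation}

\section{Level decay of one-layer functions}\label{sec:waves}

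From now on, implied constants may depend on $\sigma$ and $L$. Set
\[
\kappa=\frac1{60L},\qquad \gamma^2=\frac{8p\ell^2}{\kappa^2}=\frac{320\ell^3}{\kappa^2}.
\]
A random triple $u=(y,r,\omega)\in\R\times\{1,2,\dots\}\times\R$ is
\textbf{balanced} if $\E\cos(r\theta-\omega)=0$ for every $\theta\in\R$. We think
of $y$ as a label, and of $r$ and $\omega$ as a harmonic and a phase revealed
with it.

\begin{definition}
Let $D$ be $L$-spread and $u$ balanced. In the \textbf{wave problem of bias
$\eps$}, the secret is $w\sim N(0,(\gamma^2/n)I_n)$, a null example is $z=(x,u)$
with $x\sim D$ independent of $u$, and
\[
X(z,w)=\eps\cos(r\ip wx-\omega).
\]
\end{definition}

\begin{lemma}\label{lem:wave}
Assume~\eqref{eq:regime} and $\eps^2\le1/(1200\ell)$. Every wave problem of bias
$\eps$ has level decay $(2qS,a)$. Moreover, the acceptance probabilities of a
$(q,S)$-algorithm on its planted and null streams differ by at most $2T^{-20}$.
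\end{lemma}

The frequency $\gamma$ is only polylogarithmic in $T$, so a wave will cost only
$\polylog T$ units. This is needed for a bound that is tight in $m$.

The next lemma says that a periodic function, observed among $k$ independent
copies of half its size, gives a wave problem of bias about $k^{-1/2}$. The
letter $U$, with or without indices, denotes independent uniform points of
$[0,2\pi)$.

\begin{lemma}\label{lem:noise}
Fix a nonconstant, Lipschitz, $2\pi$-periodic function $\phi$, and let
$\ell^3\le k\le T$. There are $\eps=O_\phi(\ell^{5/4}/\sqrt k)$ and a balanced
triple $(y,r,\omega)$ with the following property. For every $\theta$, when the
triple is reweighted by the density $1+\eps\cos(r\theta-\omega)$, the law of $y$
is within total variation distance $T^{-15}$ of the law of
\[
\phi(\theta)+\frac12\sum_{j=1}^k\phi(U_j).
\]
\end{lemma}

\begin{proof}[Sketch of proof of Theorem~\ref{thm:main}]
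Let $\phi$ be a periodic function built from $\sigma$. With independent Gaussian
directions $w_{ij}$, the target is essentially
\[
f(x)=\sum_{i=0}^{17\ell-1}\frac{2^{-i}}{\sqrt k}\sum_{j=1}^k\phi(\ip{w_{ij}}x).
\]
Each wave takes $O(\ell^3)$ units, so we can afford $k=\Theta(m/\ell^4)$. We add
an invisible group of true noise at $i=17\ell$, and then replace the waves by
noise one at a time, smallest first. By Lemmas~\ref{lem:wave}
and~\ref{lem:noise}, the algorithm notices no step unless
$qS=\Omega(n^2k/\ell^{13/2})$. At the end the labels are independent of the
inputs. Section~\ref{sec:proof} gives the full argument.
\end{proof}

\subsection{Different activation functions}\label{sec:act}

Each activation listed in the introduction is nonaffine. At each end of the real
line it approaches an affine function exponentially fast, together with its
derivative. Hence $\psi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ shows that it is
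admissible. As in~\cite{SVWX}, translates of $\psi$ give a wave.

\begin{lemma}\label{lem:act}
For an admissible $\sigma$ there is a Lipschitz, $2\pi$-periodic $\phi$ with
$\E\phi(U)=0$ and $\E\phi(U)^2=1$ such that the following holds. For every integer
$N\ge1$, some network $\phi_N$ on $\R$ with $O(N)$ units satisfies
$|\phi_N|=O(1)$ on $\R$ and $|\phi_N-\phi|=O(e^{-N})$ on $[-N,N]$. Its hidden
weights are $O(1)$ and its other parameters are $O(N)$.
\end{lemma}

\begin{proof}
Choose $t_0$ with $\psi(t_0)\ne0$, and let
$\Psi(t)=\sum_{i\in\Z}\psi(b(t-2\pi i))$. This function is periodic and
Lipschitz. As $b\to\infty$, we have $\Psi(\pi)\to0$ and
$\Psi(t_0/b)\to\psi(t_0)$. Fix $b$ so large that $\Psi$ is nonconstant and
$|\psi(bt)|=O(e^{-|t|})$. Let $\phi$ be $\Psi$ normalized to mean $0$ and
variance $1$. To obtain $\phi_N$, keep only the terms with $|i|\le N$.
\end{proof}

\section{Parity with noise}

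We first prove Theorem~\ref{thm:lpn}. It shows the level decay argument in a
setting where the linear algebra is exact.

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Let $Q$ be uniform and $X((x,y),s)=\eps y(-1)^{\ip sx}$. Fix $I$, $\tau$ and
$1\le j\le J$. Write $x_A=\sum_{t\in A}x_t$ and $y_A=\prod_{t\in A}y_t$. Then
$e_j^I=\eps^jG$, where
\[
G=\sum_{A\subseteq I,\ |A|=j}y_A(-1)^{\ip s{x_A}}
\]
has at most $M=T^j$ terms. Let $g=\E[G\mid\tau,s]$. Call $\xi\in\F_2^n$
\emph{heavy} for a value $v$ of $\tau$ if
$|\E_s[g(v,s)^{p-1}(-1)^{\ip s\xi}]|\ge1/M$. By Parseval's identity, each $v$ has
at most $M^{2p}$ heavy vectors. Let $G_{\mathrm{heavy}}$ consist of the terms for
which $x_A$ is heavy for $\tau(z)$. The remaining terms satisfy the condition on
$G_{\mathrm{light}}$ in Lemma~\ref{lem:dual}.

Put $K=2\lceil B/n\rceil+1$, and view sets $A$ as vectors in $\F_2^T$. If
$A_1,\dots,A_K$ are linearly independent, then $x_{A_1},\dots,x_{A_K}$ are
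independent and uniform. The probability that there exist such sets and a value
$v$ with every $x_{A_i}$ heavy for $v$ is at most
\[
2^B\big(M^{2p+1}2^{-n}\big)^K\le2^{B-nK/2}\le2^{-n/2},
\]
by~\eqref{eq:params}. Also, except with probability
$(T+1)^{pj}2^{-n}\le2^{-n/2}$, every family of at most $pj$ of the $x_t$ is
linearly independent. The total failure probability is at most $M^{-p}$. Fix $z$
outside these two events.

The sets in $G_{\mathrm{heavy}}$ now lie in a subspace of dimension at most $K$.
The vectors of such a subspace are determined by at most $K$ fixed coordinates.
So $G_{\mathrm{heavy}}$ has at most
$\sum_{i\le j}\binom Ki\le\lambda^{-j}(1+\lambda)^K$ terms, for every
$\lambda\in(0,1]$. Take $\lambda=\min\{1,4p\eps^2\}$. If $\lambda=1$, we may take
$W=2^K$. Otherwise, note that the signs $(-1)^{\ip s{x_t}}$ are $pj$-wise
independent. Bonami's inequality then allows
$W=(p/\lambda)^{j/2}e^{\lambda K/2}$. In both cases
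$\eps^jW\le2^{\lambda K-j}$, and Lemma~\ref{lem:dual} gives
\[
\big\|\E[e_j^I\mid\tau,s]\big\|_p\le\eps^j(W+2)\le2^{2+\lambda K-j}\le2^{a-j}.
\]
The last step uses $\lambda K\le3+320\ell\eps^2B/n$ and~\eqref{eq:params}.

Apply Theorem~\ref{thm:transfer} with $\Phi$ the indicator that the output equals
$s$. Under the null stream $\E\Phi=2^{-n}$, and $|\sum_{j\le J}e_j|\le2T^J$. The
success probability is therefore at most $T^{-20}+2T^J2^{-n}\le2T^{-20}$.
\end{proof}

\section{Complete proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Small balls and sparse vectors}

Waves of low frequency are only approximately orthogonal, so we need robust
versions of the two linear-algebra facts used above. Both follow from the
geometric Brascamp--Lieb inequality~\cite{Ball,Barthe}, in the following form.

Let $V\subseteq\R^T$ be a subspace. Let $\alpha_t\in[0,1]$ be the squared length
of the projection of the $t$-th basis vector onto $V^\perp$, so that
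$\sum_t(1-\alpha_t)=\dim V$. Write points of $V^\perp\otimes\R^d$ as
$(y_1,\dots,y_T)$ with $y_t\in\R^d$. Then, for nonnegative functions $F_t$ on
$\R^d$,
\begin{equation}\label{eq:BL}
\int_{V^\perp\otimes\R^d}\ \prod_{t:\alpha_t>0}F_t(y_t/\sqrt{\alpha_t})^{\alpha_t}\,dy
\le\prod_{t:\alpha_t>0}\Big(\int_{\R^d}F_t\Big)^{\alpha_t}.
\end{equation}
Taking $d=1$ and inserting Gaussian densities gives, for a standard Gaussian
vector $g$ in $V^\perp$,
\begin{equation}\label{eq:GBL}
\E\prod_{t:\alpha_t>0}F_t(g_t)\le
\prod_{t:\alpha_t>0}\big(\E F_t(g_t)^{1/\alpha_t}\big)^{\alpha_t}.
\end{equation}
The density estimate in the next proof is a known use of~\eqref{eq:BL};
compare~\cite{Ball,RV}.

\begin{lemma}\label{lem:ball}
Let $x_1,\dots,x_T\in\R^n$ be independent, with densities bounded by $L^n$. For
$c\in\R^T$ write $\xi(c)=\sum_tc_tx_t$. Suppose each of $c^1,\dots,c^K$ is at
distance at least $\Delta>0$ from the span of its predecessors. Let
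$B_1,\dots,B_K$ be fixed balls of radius $\kappa\Delta\sqrt n$. Then
\[
\Pr\big(\xi(c^i)\in B_i\text{ for all }i\big)\le2^{-3nK}.
\]
\end{lemma}

\begin{proof}
Let $b^1,\dots,b^K$ be the Gram--Schmidt orthonormalization of the $c^i$, and let
$V$ be their span. Let $\mu_t$ be the density of $x_t$. The density of
$(\xi(b^1),\dots,\xi(b^K))$ at any point has the form
$\int_{V^\perp\otimes\R^n}\prod_t\mu_t(v_t+y_t)\,dy$ for some vectors $v_t$. Use
$\mu_t\le L^{n(1-\alpha_t)}\mu_t^{\alpha_t}$, and apply~\eqref{eq:BL} with
$F_t(y)=\mu_t(v_t+\sqrt{\alpha_t}\,y)$. Since $-\alpha\ln\alpha\le1-\alpha$, the
density is at most
\[
L^{nK}\prod_{t:\alpha_t>0}\alpha_t^{-n\alpha_t/2}\le(\sqrt e\,L)^{nK}.
\]
Given $\xi(b^1),\dots,\xi(b^{i-1})$, the condition $\xi(c^i)\in B_i$ confines
$\xi(b^i)$ to a ball of radius at most $\kappa\sqrt n$. Such a ball has volume at
most $(\sqrt{2\pi e}\,\kappa)^n$. Finally, $e\sqrt{2\pi}\,L\kappa\le1/8$.
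\end{proof}

Let $\mathcal C_j$ be the set of vectors in $\{0,\pm1\}^T$ with exactly $j$
nonzero entries.

\begin{lemma}\label{lem:count}
Let $K\ge1$ and $\dim V\le K$. For every $\lambda\in(0,1/2]$, at most
$(e^2/\lambda)^je^{8\lambda K}$ vectors $c\in\mathcal C_j$ satisfy
$\dist(c,V)^2\le j/\ell$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in $V^\perp$, and put
$Y_t=2\lambda\cos(2\sqrt\ell\,g_t)\in[-1,1]$. Expanding the product gives
\[
\E\prod_t(1+Y_t)=\sum_{c\in\{0,\pm1\}^T}\lambda^{\|c\|_1}e^{-2\ell\dist(c,V)^2}.
\]
Each vector being counted contributes at least $\lambda^je^{-2j}$. It suffices to
bound the left side by $e^{8\lambda K}$.

At most $2K$ indices have $\alpha_t<1/2$. Their factors multiply to at most
$e^{4\lambda K}$. For every other index,
$\E Y_t=2\lambda e^{-2\ell\alpha_t}\le2\lambda/T$. For $\beta\in[1,2]$ and
$y\ge-1$, concavity gives
\[
(1+y)^\beta\le(1+y)(1+(\beta-1)y)=1+\beta y+(\beta-1)y^2 .
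\]
With $\beta=1/\alpha_t$ we obtain
\[
\big(\E(1+Y_t)^{1/\alpha_t}\big)^{\alpha_t}
\le\exp\big(2\lambda/T+4\lambda^2(1-\alpha_t)\big).
\]
By~\eqref{eq:GBL}, the left side is at most
$\exp(4\lambda K+2\lambda+4\lambda^2K)\le e^{8\lambda K}$.
\end{proof}

\subsection{Level decay with periodic targets}

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
Write $\xi(c)=\sum_tc_tr_tx_t$. Given the triples $u_t$, the vectors $r_tx_t$ are
independent with densities bounded by $L^n$. Hence Lemma~\ref{lem:ball} applies
to $\xi$. We will repeatedly use
\begin{equation}\label{eq:char}
\E_we^{i\ip w\xi}=e^{-\gamma^2\|\xi\|^2/(2n)}.
\end{equation}
Fix $I$, $\tau$ and $1\le j\le J$. Then $e_j^I=(\eps/2)^jG$, where
\[
G=\sum_{c\in\mathcal C_j,\ \operatorname{supp}c\subseteq I}\zeta_c\,e^{i\ip w{\xi(c)}},
\qquad\zeta_c=e^{-i\sum_tc_t\omega_t}.
\]
There are at most $M=T^{2j}$ terms. Let $g=\E[G\mid\tau,w]$. Call $\xi\in\R^n$
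\emph{heavy} for a value $v$ of $\tau$ if
\[
\big|\E_w\big[g(v,w)^{p-1}e^{i\ip w\xi}\big]\big|\ge1/M .
\]
Let $\mathcal H$ be the set of $c$ in the sum for which $\xi(c)$ is heavy for
$\tau(z)$. Let $G_{\mathrm{heavy}}$ consist of the corresponding terms. It is
real, because $\mathcal H=-\mathcal H$. The remaining terms satisfy the condition
on $G_{\mathrm{light}}$ in Lemma~\ref{lem:dual}.

\medskip\noindent\emph{Step 1: the heavy frequencies lie in few balls.}
Put $\Delta=\sqrt{j/\ell}$. Suppose $\xi_1,\dots,\xi_N$ are heavy for $v$, with
pairwise distances greater than $\kappa\Delta\sqrt n$. By~\eqref{eq:char}, the
functions $e^{i\ip w{\xi_b}}$, $b\le N$, have pairwise inner products at most
\[
e^{-\gamma^2\kappa^2\Delta^2/2}=e^{-4pj\ell}\le\tfrac12M^{-2p}.
\]
Each has an inner product of modulus at least $M^{-p}$ with $(g(v,w)/M)^{p-1}$,
which is bounded by $1$. Align the phases, sum, and apply Cauchy--Schwarz:
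\[
N^2M^{-2p}\le N+\tfrac12N^2M^{-2p}.
\]
Thus $N\le2M^{2p}$. Taking a maximal separated set, we cover the heavy
frequencies of $v$ by $2M^{2p}$ balls of radius $\kappa\Delta\sqrt n$. These
balls depend on $v$ but not on $z$.

\medskip\noindent\emph{Step 2: two likely events.}
Put $K=\lceil B/n\rceil$. The first event is that all of $\mathcal H$ lies within
distance $\Delta$ of some subspace of dimension at most $K$. If it fails, we can
greedily choose $c^1,\dots,c^K\in\mathcal H$, each at distance more than $\Delta$
from the span of its predecessors. Take a union bound over the value of $\tau$,
the vectors $c^i$ and the balls that contain the $\xi(c^i)$. By
Lemma~\ref{lem:ball} and~\eqref{eq:params}, the failure probability is at most
\[
2^B\big(2M^{2p+1}2^{-3n}\big)^K\le2^{B-2nK}\le2^{-n}.
\]
The second event is that
\begin{equation}\label{eq:rip}
\|\xi(c)\|\ge\kappa\|c\|\sqrt n\qquad\text{for all }c\in\Z^T\text{ with }\|c\|_1\le pj .
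\end{equation}
There are at most $(2T+1)^{pj}\le2^n$ such vectors. By Lemma~\ref{lem:ball} with
one vector, this event fails with probability at most $2^{-2n}$. Both events hold
with probability at least $1-M^{-p}$. Fix a $z$ for which they hold.

\medskip\noindent\emph{Step 3: moments of the heavy part.}
For $\theta$ uniform in $[0,2\pi)^T$, let
$F(\theta)=\sum_{c\in\mathcal H}\zeta_ce^{i\ip c\theta}$. The function $F^p$ is a
nonnegative trigonometric polynomial. Its frequencies satisfy $\|c\|_1\le pj$,
and each of its coefficients has modulus at most $\E F^p$. Substituting
$\theta_t=r_t\ip w{x_t}$ turns $F$ into $G_{\mathrm{heavy}}$. So
by~\eqref{eq:char} and~\eqref{eq:rip},
\[
\E_wG_{\mathrm{heavy}}^p\le\E F^p\sum_{c\in\Z^T}e^{-160\ell^3\|c\|^2}\le2\,\E F^p .
\]
Write $F=\sum_AF_A$, where $F_A$ collects the terms with support $A$. Each $F_A$
is real and has at most $2^j$ terms, so $\sum_AF_A^2\le2^j|\mathcal H|$. Add
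$0$ or $\pi$ independently at random to each $\theta_t$. This preserves the law
of $\theta$ and multiplies $F_A$ by a product of independent signs indexed by
$A$. Bonami's inequality in these signs gives
$\|F\|_p\le(2p)^{j/2}|\mathcal H|^{1/2}$.

Apply Lemma~\ref{lem:count} with $\lambda=15p\eps^2=600\ell\eps^2\le1/2$. It
shows that Lemma~\ref{lem:dual} holds with
$W=2(2e^2p/\lambda)^{j/2}e^{4\lambda K}$. Since $e^2/30<1/4$,
\[
\big\|\E[e_j^I\mid\tau,w]\big\|_p\le(\eps/2)^j(W+2)\le4e^{4\lambda K}2^{-j}
\le2^{2+6\lambda K-j}.
\]
We have $6\lambda K\le3+3600\ell\eps^2B/n$. By~\eqref{eq:params}, the problem has
level decay $(B,a)$.

\medskip\noindent\emph{Step 4: distinguishing.}
Apply Theorem~\ref{thm:transfer} with $\Phi$ the indicator of acceptance, which
does not depend on $w$. The acceptance probabilities differ by at most
$T^{-20}+\sum_{j=1}^J\E_z|\E_we_j|$. By~\eqref{eq:char} and
Lemma~\ref{lem:ball},
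\[
\E_z|\E_we_j|\le T^j\big(e^{-160\ell^3j}+2^{-3n}\big).
\]
The sum over $1\le j\le J$ is at most $T^{-20}$.
\end{proof}

\subsection{Noise from sums of waves}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We first find a Gaussian component in the noise. The range of $\phi$ contains an
interval $[\mu-b,\mu+b]$ with $b>0$. A Lipschitz map increases length by at most
a constant factor, so on this interval the law of $\phi(U)$ dominates $c$ times
Lebesgue measure, for some $c>0$. Put $\varsigma=b/(6\sqrt\ell)$. Let $\nu_0$ be
$N(\mu,\varsigma^2)$ conditioned on the interval. It has density at most
$1/\varsigma$ and is within distance $2e^{-18\ell}$ of $N(\mu,\varsigma^2)$. Thus
$\phi(U)$ is a mixture that gives weight $c\varsigma$ to $\nu_0$.

Except with probability $e^{-c\varsigma k/8}$, at least
$k_0=\lfloor c\varsigma k/2\rfloor$ of the $k$ summands come from $\nu_0$.
Replace the first $k_0$ of these by unconditioned Gaussians. This shows that
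$\frac12\sum_j\phi(U_j)$ is within total variation distance $T^{-16}$ of
$Z_0/\delta+Z_1$. Here $Z_0$ is standard normal, $Z_1$ is independent of $Z_0$,
and
\[
\delta=\frac2{\varsigma\sqrt{k_0}}=O(\ell^{3/4}/\sqrt k).
\]
It suffices to construct a balanced triple $(y',r,\omega)$ whose reweighted label
$y'$ is within distance $T^{-16}$ of $N(\delta\phi(\theta),1)$. We then take
$y=y'/\delta+Z_1$, with $Z_1$ independent of the triple.

For a periodic function of $\theta$, let $\|\cdot\|_A$ be the sum of the moduli
of its Fourier coefficients. This norm is submultiplicative and dominates the
supremum norm. We have $\|\phi\|_A<\infty$ because $\phi'\in L^2$. Let $\nu$ be
the standard Gaussian conditioned on $|y'|\le7\sqrt\ell$, and define
\[
\Lambda(y',\theta)=e^{\delta\phi(\theta)y'-\delta^2\phi(\theta)^2/2},\qquad
\rho(y',\theta)=1+\Lambda(y',\theta)-\int\Lambda(\cdot,\theta)\,d\nu .
\]
Since $k\ge\ell^3$, we have $\delta\sqrt\ell=o(1)$. The power series of the
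exponential then gives $\|\rho(y',\cdot)-1\|_A\le\eta$ on the support of $\nu$,
for some $\eta=O(\delta\sqrt\ell)$ with $\eta\le1/2$. In particular,
$\rho(\cdot,\theta)\nu$ is a probability measure. The measure
$\Lambda(\cdot,\theta)\nu$ is the restriction of $N(\delta\phi(\theta),1)$ to
$|y'|\le7\sqrt\ell$, multiplied by $1+O(e^{-18\ell})$. Hence
$\rho(\cdot,\theta)\nu$ is within distance $O(e^{-18\ell})\le T^{-16}$ of
$N(\delta\phi(\theta),1)$.

Let $\rho_0(y')=\E\rho(y',U)\ge1/2$, and put $\eps=2\eta$. The function
$\rho/\rho_0-1$ has mean zero in $\theta$ and has $A$-norm at most $\eps$. So
\[
\frac{\rho(y',\theta)}{\rho_0(y')}-1=\sum_{r\ge1}\pi_r(y')\,\eps\cos(r\theta-\omega_r(y'))
\]
for some phases $\omega_r(y')$ and weights $\pi_r(y')\ge0$ with
$\sum_r\pi_r(y')\le1$. Draw $y'$ from $\rho_0\nu$. Given $y'$, choose the pair
$(r,\omega_r(y'))$ with probability $\pi_r(y')$. With the remaining probability,
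choose $r=1$ and a uniform phase. Then
\[
\E[1+\eps\cos(r\theta-\omega)\mid y']=\rho(y',\theta)/\rho_0(y').
\]
It follows that the triple is balanced and that the reweighted law of $y'$ is
$\rho(\cdot,\theta)\nu$.
\end{proof}

\subsection{Proof of Main Theorem and Proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\phi$ from Lemma~\ref{lem:act}. Let $R=17\ell$,
$N=\lceil120L\ell^{3/2}\gamma\rceil=\Theta(\ell^3)$ and
$k=\lfloor cm/\ell^4\rfloor$, where $c>0$ is a small constant. Put
$A_i=2^{-i}/\sqrt k$. Independently choose $\beta$ uniformly in $[0,1/T)$ and
$w_{ij}\sim N(0,(\gamma^2/n)I_n)$. Define
\[
f(x)=\beta+\sum_{i=0}^{R-1}\sum_{j=1}^kA_i\,\phi_N(\ip{w_{ij}}x).
\]
If some $\|w_{ij}\|$ exceeds $2\gamma$, set $f=0$ instead. This happens with
probability at most $Te^{-n/2}$. The network has $O(RkN)\le m$ units, its hidden
weight vectors have norm $O(\ell^{3/2})$, and its parameters and values lie in
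$[-T,T]$.

\medskip\noindent\emph{The hybrid streams.}
Let $x_1,\dots,x_T$ be i.i.d.\ from $D$. Let $H$ be a subset of
$\{0,\dots,R\}\times\{1,\dots,k\}$ that contains every pair with $i=R$. Define
\[
Y_t^H=\beta+\sum_{(i,j)\in H}A_i\,\phi(U_{ijt})
+\sum_{(i,j)\notin H}A_i\,\phi(\ip{w_{ij}}{x_t}).
\]
Start with the set $H_0$ of pairs with $i=R$. Add the other pairs one at a time,
in order of decreasing $i$, until reaching the full set $H_1$.

Consider the step that adds $(i,j)$. Group $i+1$ already lies in $H$. Both before
and after the step, the label has the form
\[
A_i\Big(\phi(\theta_t)+\frac12\sum_{j'=1}^k\phi(U_{i+1,j',t})\Big)+Y_t'.
\]
Before the step $\theta_t=\ip{w_{ij}}{x_t}$, and after it $\theta_t=U_{ijt}$. The
term $Y'_t$ is a function of $x_t$, $\beta$, the other directions and the other
noise variables. Place all of these except $x_t$ in the seed. They are then
available at no cost and are the same in every pass.

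Now take the wave problem given by Lemma~\ref{lem:noise}, with secret $w_{ij}$,
and map its $t$-th example to $(x_t,A_iy_t+Y_t')$. The planted stream is mapped
to within distance $T\cdot T^{-15}$ of the hybrid before the step. The null law
of $y$ is the average over uniform $\theta$ of its reweighted laws. So the null
stream is mapped to within the same distance of the hybrid after the step. The
bias satisfies
\[
\eps^2=O(\ell^{5/2}/k)=O(\ell^{13/2}/m)=O(\ell^{-3/2}).
\]
For large $T$, the hypotheses of the theorem therefore give~\eqref{eq:regime} and
$\eps^2\le1/(1200\ell)$. Lemma~\ref{lem:wave} applies to each of the at most $T$
steps. We conclude that, for every $(q,S)$-algorithm,
\begin{equation}\label{eq:hybrid}
\Big|\Pr\big(\text{it accepts }(x_t,Y_t^{H_0})_t\big)
-\Pr\big(\text{it accepts }(x_t,Y_t^{H_1})_t\big)\Big|
\le T(2T^{-20}+2T^{-14})\le T^{-12}.
\end{equation}

\medskip\noindent\emph{The first hybrid agrees with the network.}
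Except with probability $T^{-17}$, every $\|w_{ij}\|\le2\gamma$, every
$\|x_t\|\le20L\ell\sqrt n$, and every $|\ip{w_{ij}}{x_t}|\le N$. For the last
claim, condition on $x_t$: the inner product is then Gaussian with standard
deviation at most $20L\ell\gamma\le N/(6\sqrt\ell)$. On this event,
\[
|f(x_t)-Y_t^{H_0}|=O\big(\sqrt k\,(e^{-N}+2^{-R})\big)\le T^{-15}
\qquad\text{for all }t.
\]
Neither the event nor these differences depend on $\beta$. So the probability
over $\beta$ that a multiple of $1/T$ separates $f(x_t)$ from $Y_t^{H_0}$ is at
most $T^{-14}$. Altogether, with probability at least $1-T^{-12}$, the two
sequences of values are within $T^{-15}$ of each other and give identical rounded
labels.

\medskip\noindent\emph{From learning to testing.}
We may assume $|h|\le T$, since clipping can only reduce the error. Define a test
as follows. Run the learner on the examples $(x_t,\lfloor TY_t\rfloor/T)$ with
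$t<T$, and ignore the last example until the final pass. At that point compute
$h$ from the state and the seed, and accept with probability
\[
\min\big\{1,(h(x_T)-Y_T)^2/(4T^2)\big\}.
\]
This is a $(q,S)$-algorithm. Since $|Y_T^H|\le T$, \eqref{eq:hybrid} and the
preceding paragraph give
\[
\E\|h-f\|_D^2=\E_{H_1}(h(x_T)-Y_T)^2\pm O(T^{-10}).
\]
In the hybrid $H_1$, the variable $Y_T-\beta$ is independent of $(h,x_T,\beta)$.
It has mean zero and variance $v_0=\sum_{i=0}^R4^{-i}\in[5/4,4/3]$. Hence
$\E\|h-f\|_D^2\ge v_0-O(T^{-10})$. The same computation with $h=0$ gives
$\E\|f\|_D^2=v_0+\E\beta^2\pm O(T^{-10})$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $C$ be a large constant. Let $\tilde x$ be $x$ with its coordinates rounded
to multiples of $T^{-C}$, or $0$ if $\|x\|>T$. Store $O(nm\ell^5/\delta^2)<T$
pairs $(\tilde x,[y])$, using $O(n\ell)$ bits for each.

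Consider the hypotheses $x\mapsto[g(\tilde x)]$, where $g$ has $m$ units and its
parameters are multiples of $T^{-C}$ in $[-T,T]$. There are $2^{O(nm\ell)}$ of
them. Since $\sigma$ is Lipschitz, one of them is within $1/T$ of $[f]$ whenever
$\|x\|\le T$, and so has expected squared loss $o(1)$. Output the hypothesis with
the least squared loss on the stored pairs. All losses lie in $[0,4\ell^2]$. By
Hoeffding's inequality and a union bound, with probability $1-1/T$ every
empirical loss is within $\delta/8$ of its expectation. This gives
$\E\|h-[f]\|_D^2\le\delta$.

For the last claim, apply~\eqref{eq:hybrid} to the $(1,1)$-algorithm that accepts
when $|Y_T|>\ell-1$. In the hybrid $H_1$ it accepts with probability
$e^{-\Omega(\ell^2)}$, by Hoeffding's inequality. Hence
$\Pr(|f(x)|>\ell)=O(T^{-12})$. Since $|f|\le T$, we get
$\E\|f-[f]\|_D^2\le1/T$.
\end{proof}

\section{Memory Complexity via Level Decay}\label{sec:transfer}

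It remains to prove the general theorem on which both lower bounds rest.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
For a dyadic interval $I$ of positions, let $\tau_I$ list the states of the
algorithm just before and just after it reads $I$, in each of the $q$ passes.
This function of $z$ takes at most $2^{2qS}$ values.

\medskip\noindent\emph{Independence of the two halves.}
For a possible value $u$ of $\tau_I$, let $E_I(u)$ be the set of
$z_I=(z_t)_{t\in I}$ that lead, in every pass, from the listed entry state to the
listed exit state. Following the execution step by step shows that
$\{\tau_I=u\}$ is the intersection of $\{z_I\in E_I(u)\}$ with an event that
depends only on the examples outside $I$.

Let $I$ have halves $I_0$ and $I_1$. We abbreviate the subscripts $I_0,I_1$ to
$0,1$. In the same way, $\{\tau_0=u_0,\tau_1=u_1\}$ is the intersection of
$\{z_{I_0}\in E_0(u_0)\}$, $\{z_{I_1}\in E_1(u_1)\}$ and an event that depends
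only on the examples outside $I$. The null distribution is a product. So given
$(\tau_0,\tau_1)$, the halves are independent, and each has the law that it has
given its own summary. Also, $\tau_I$ is a function of $(\tau_0,\tau_1)$. For
bounded functions $F_0(z_{I_0},s)$ and $F_1(z_{I_1},s)$, it follows that
\begin{equation}\label{eq:factor}
\E[F_0F_1\mid\tau_I,s]
=\E\big[\,\E[F_0\mid\tau_0,s]\;\E[F_1\mid\tau_1,s]\ \big|\ \tau_I,s\big].
\end{equation}

\medskip\noindent\emph{The likelihood ratio, its truncation, and a clipped version.}
Define
\[
R_I=\E\Big[\prod_{t\in I}(1+X(z_t,s))\ \Big|\ \tau_I,s\Big],\qquad
R_I^{(j)}=\E[e_j^I\mid\tau_I,s],\qquad
P_I=\sum_{j=0}^JR_I^{(j)}.
\]
By~\eqref{eq:factor},
\begin{equation}\label{eq:rec}
R_I=\E[R_0R_1\mid\tau_I,s],\qquad
P_I=\E\Big[\sum_{i+j\le J}R_0^{(i)}R_1^{(j)}\ \Big|\ \tau_I,s\Big].
\end{equation}
Put $A=2^a\ge4$ and $\Gamma=A^2$. Level decay gives $\|R_I^{(j)}\|_p\le A2^{-j}$
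for $0\le j\le J$. Hence $\|P_I\|_p\le2A$ for every $I$, whatever its length.

Let $C_I=R_I\le2$ when $I$ is a single position. Otherwise let
\[
C_I=\min\big\{\Gamma,\ \E[C_0C_1\mid\tau_I,s]\big\}.
\]
By induction, $0\le C_I\le\min\{\Gamma,R_I\}$. We will bound
$d_I=\E|C_I-P_I|$. It is zero for a single position.

\medskip\noindent\emph{The error recursion.}
The map $x\mapsto\min\{\Gamma,x\}$ is $1$-Lipschitz, and conditional expectation
contracts $L^1$. So~\eqref{eq:rec} gives
\begin{equation}\label{eq:three}
d_I\le\E(P_I-\Gamma)_+ +\E|C_0C_1-P_0P_1|
+\sum_{\substack{i,j\le J\\ i+j>J}}\|R_0^{(i)}\|_2\,\|R_1^{(j)}\|_2 .
\end{equation}
The last sum is at most $A^2J2^{-J}\le A^22^{-J/2}=A^{2-20\ell}$.

For the other terms we use $(|x|-\Gamma)_+\le|x|^b/\Gamma^{b-1}$, valid for
$b\ge1$. Taking $b=p$, and then $b=p-1$ with H\"older's inequality, gives
\[
\E(|P_I|-\Gamma)_+\le\Gamma(2/A)^p,\qquad
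\E\big[(|P_1|-\Gamma)_+|P_0|\big]\le\Gamma^2(2/A)^p .
\]
The first bound holds for every interval. Since
$C_0C_1-P_0P_1=C_0(C_1-P_1)+P_1(C_0-P_0)$ and $0\le C_0\le\Gamma$,
\[
|C_0C_1-P_0P_1|\le\Gamma|C_1-P_1|+\Gamma|C_0-P_0|+(|P_1|-\Gamma)_+(\Gamma+|P_0|).
\]
Substitute these estimates in~\eqref{eq:three}, and note that
$(2/A)^p\le A^{-20\ell}$. We obtain
\[
d_I\le\Gamma(d_0+d_1)+3A^{4-20\ell}+A^{2-20\ell}\le\Gamma(d_0+d_1)+A^{-15\ell}.
\]
The dyadic tree has depth $\ell$, and $2\Gamma\le A^3$. For the whole stream,
where we drop the subscript, this gives
\[
\E|C-P|\le(2\Gamma)^\ell A^{-15\ell}\le A^{-12\ell}\le T^{-24}.
\]

\medskip\noindent\emph{Removing the clipping.}
We have $\E R=1$. We also have $\E P=1$, because $\E e_j=0$ for $j\ge1$. Since
$C\le R$,
\[
\E|R-C|=\E(R-C)=\E(P-C)\le T^{-24}.
\]
Thus $\E|R-P|\le2T^{-24}$. The final state $v$ is part of the summary of the whole
stream. Therefore $\E_{\mathrm{planted}}\Phi=\E[\Phi R]$ and
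$\E[\Phi\sum_{j\le J}e_j]=\E[\Phi P]$, and these differ by at most
$2T^{-24}\le T^{-20}$.
\end{proof}

\end{document}
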